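# A short proof of the limit theorem for least squares phase unwrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a polynomial phase signal can be estimated from noisy samples by fitting a polynomial to the observed phase, with residuals measured around the circle. McKilliam, Quinn, Clarkson, Moran and Vellambi proved that this estimator is strongly consistent, with error $o(N^{-k})$ in the $k$th coefficient, and asymptotically normal. We give a short, elementary proof of their theorem under the same hypotheses. The rates come from averaging one finite difference identity. A single exponential inequality on a grid supplies the uniform estimates for both parts of the theorem.

**Keywords:** polynomial phase estimation, circular regression, finite differences, central limit theorem.

## 1. Introduction

The echo from an accelerating radar target and the call of a bat are both commonly modelled by a signal whose phase is a polynomial in time. After uniform sampling, the observations are

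$$
Y_n=\rho e^{2\pi j y(n)}+X_n,\qquad y(t)=\tilde\mu_0+\tilde\mu_1t+\dots+\tilde\mu_mt^m,
$$

for $n=1,\dots,N$. Here $j=\sqrt{-1}$, the amplitude $\rho$ is positive, and $X_n$ is complex noise. The argument of $Y_n$ measures $2\pi y(n)$ only up to a whole number of turns. The *least squares unwrapping* (LSU) estimator chooses these whole numbers and the polynomial together so as to minimise the squared residuals.

The limit theorem for this estimator is due to McKilliam, Quinn, Clarkson, Moran and Vellambi [1, Theorem 2]. A journal version appeared as [2], but our comparisons are with the text of [1]. The case $m=0$, which concerns the intrinsic mean on the circle, was treated in [3, 4], and the case $m=1$ in [5].

The proof in [1] uses more than twenty lemmas. For consistency it finds arithmetic progressions in dense sets, repeatedly doubles their common difference, and inducts on the coefficients. For normality it shows that the objective is differentiable at its minimiser. It then controls the discontinuous derivative by symmetrisation, chaining and a cutting theorem for hyperplane arrangements. For intrinsic means, Pal [6] has recently shortened the proof of normality by appealing to a general theorem on M-estimators [7, Theorem 5.23]. That theorem takes consistency as a hypothesis, concerns identically distributed summands, and itself rests on entropy bounds.

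The proof given here has three lemmas and uses no empirical process theory. Its most advanced ingredient is the Lindeberg–Feller central limit theorem. There are two simplifications.

The first is to use differences of order $m+1$, which annihilate the polynomial, instead of differences of order $m$, which isolate its leading coefficient. Averaging over the step shows that a polynomial close to the integers on average is close to them at every point of a long interval. Its rounded values then form a polynomial, and all the coefficients are dealt with at once. The averaging is borrowed from the self-correction of polynomials in computer science [8]. Differencing rounded values is also a known device; see [9, Section 8.2], which follows Konyagin and Schlag [10]. A related result, for polynomials that are near an integer only a positive proportion of the time, is [11, Lemma 4.5].

The second is to leave the objective undifferentiated. Near the true coefficients it is an ordinary sum of squares minus a nonnegative Lipschitz correction, as in the calculations of Hotz and Huckemann [4] for $m=0$. We run the grid argument of [1, Appendix A] with relative error in place of absolute error. It then controls this correction at all scales, so no separate proof of tightness or of the $\sqrt N$ rate is needed. The use of exponential bounds on a grid for such expansions goes back at least to Bahadur [12], and uniform bounds on relative error are studied in [13]. The final comparison with the minimiser of a quadratic is standard [7, 14]. None of these results is assumed below.

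Section 2 deals with aliasing, and Section 3 defines the estimator and states the theorem. Sections 4 and 5 prove its two parts. The uniform law used in both is proved in the Appendix.

## 2. Aliasing and finite differences

Write $\lceil x\rfloor$ for the integer nearest to $x$, with ties rounded up, and put $\langle x\rangle=x-\lceil x\rfloor$. The distance from $x$ to the integers is $\|x\|=|\langle x\rangle|$. It is even in $x$ and satisfies the triangle inequality. For vectors, $|\cdot|$ is the Euclidean norm and a prime denotes the transpose. Coordinates are indexed by $0,\dots,m$, and for $\lambda\in\mathbb R^{m+1}$ we put

$$
z_\lambda(t)=\lambda_0+\lambda_1t+\dots+\lambda_mt^m .
$$

The difference operator $\Delta_rz(n)=z(n+r)-z(n)$ has powers

$$
\Delta_r^kz(n)=\sum_{i=0}^k(-1)^{k-i}\binom ki z(n+ir). \tag{1}
$$

We abbreviate $\Delta_1$ to $\Delta$. If $z$ is a polynomial of degree $k$ with leading coefficient $c$, then $\Delta^kz=k!\,c$ and $\Delta_r^{k+1}z=0$.

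Let $\mathcal Z$ be the additive group of polynomials of degree at most $m$ that map integers to integers. Adding a member of $\mathcal Z$ to $y$ leaves the samples unchanged. This ambiguity, called *aliasing* [15], is removed as in [1] by confining the coefficients to the box

$$
B=\prod_{k=0}^m\Big[-\frac1{2\,k!},\frac1{2\,k!}\Big).
$$

**Proposition 1.** *For each $x\in\mathbb R^{m+1}$ there is exactly one $\lambda\in B$ with $z_x-z_\lambda\in\mathcal Z$. It is denoted by $\operatorname{dealias}(x)$.*

*Proof.* The polynomial $\binom tk$ belongs to $\mathcal Z$ and has leading coefficient $1/k!$. Subtracting suitable integer multiples of $\binom tm,\dots,\binom t0$, in that order, brings the coefficients into $B$. If $p\in\mathcal Z$ is nonzero and has degree $k$, then $\Delta^kp$ is a nonzero integer, so the leading coefficient of $p$ has magnitude at least $1/k!$. The $k$th coordinates of two points of $B$ differ by less than this, which gives uniqueness. ∎

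## 3. The estimator and its limit theorem

Let $\Theta_n$ be the argument of $Y_n$ divided by $2\pi$. The *phase noise* is $\Phi_n=\langle\Theta_n-y(n)\rangle\in[-\frac12,\frac12)$. The LSU estimator $\widehat\mu$ is any measurable choice of minimiser over $B$ of

$$
SS(\mu)=\sum_{n=1}^N\langle\Theta_n-z_\mu(n)\rangle^2 .
$$

Its error is $\widehat\lambda_N=\operatorname{dealias}(\tilde\mu-\widehat\mu)$, with coordinates $\widehat\lambda_{k,N}$. We have $SS(\mu)=S_N(\tilde\mu-\mu)$, where

$$
S_N(\lambda)=\sum_{n=1}^N\langle\Phi_n+z_\lambda(n)\rangle^2 .
$$

Neither $SS$ nor $S_N$ changes when its argument is dealiased. Hence $\widehat\lambda_N$ minimises $S_N$ over all of $\mathbb R^{m+1}$.

The phase noise has *zero intrinsic mean* if $x=0$ is the only minimiser of $\mathbb E\langle\Phi_n-x\rangle^2$ in $[-\frac12,\frac12)$. The minimum, $\sigma^2=\mathbb E\Phi_n^2$, is then its *intrinsic variance*. In this case the ordinary mean $\nu=\mathbb E\Phi_n$ is also zero, because

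$$
\sigma^2\le\mathbb E\langle\Phi_n-\nu\rangle^2\le\mathbb E(\Phi_n-\nu)^2=\sigma^2-\nu^2. \tag{2}
$$

**Theorem 1** (McKilliam, Quinn, Clarkson, Moran and Vellambi [1]). *Let $\Phi_1,\Phi_2,\dots$ be independent, with common density $f$, zero intrinsic mean and intrinsic variance $\sigma^2$.*

1. *(Strong consistency) Almost surely, $N^k\widehat\lambda_{k,N}\to0$ as $N\to\infty$, for each $k=0,\dots,m$.*

2. *(Asymptotic normality) Suppose also that $f(\langle x\rangle)$ is continuous at $x=-\frac12$ and that $h=f(-\frac12)<1$. Then*
$$
\big[N^{1/2}\widehat\lambda_{0,N},\ N^{3/2}\widehat\lambda_{1,N},\ \dots,\ N^{m+1/2}\widehat\lambda_{m,N}\big]'
\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\frac{\sigma^2}{(1-h)^2}C^{-1}\Big),
$$
*where $C$ is the Hilbert matrix, $C_{ik}=1/(i+k+1)$ for $0\le i,k\le m$.*

The Hilbert matrix enters both proofs as it does in ordinary polynomial regression. Suppressing the dependence of $a_n$ on $N$, put

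$$
a_n=\frac1{\sqrt N}\Big[1,\frac nN,\dots,\Big(\frac nN\Big)^m\Big]',\qquad C_N=\sum_{n=1}^Na_na_n'. \tag{3}
$$

Then $|a_n|\le\sqrt{(m+1)/N}$. The entries of $C_N$ are Riemann sums for $\int_0^1t^{i+k}dt$, so $C_N\to C$. The limit is positive definite, since $\psi'C\psi=\int_0^1z_\psi(t)^2dt$.

## 4. Proof of strong consistency

We use the following uniform law, which is proved in the Appendix. A bar denotes expectation at a fixed parameter, so that $\bar T_N(\lambda)=\mathbb ET_N(\lambda)$. A random parameter is substituted only after this expectation has been taken.

**Lemma 1.** *Let $\Phi_1,\Phi_2,\dots$ be independent with values in $[-\frac12,\frac12)$, and let $F:\mathbb R\to[0,\infty)$ be Lipschitz. Put*

$$
T_N(\lambda)=\sum_{n=1}^NF\big(\Phi_n+z_\lambda(n)\big),\qquad
b_N(\lambda)=\max_{1\le n\le N}\ \max_{|\phi|\le1/2}F\big(\phi+z_\lambda(n)\big).
$$

*Then, almost surely,*

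$$
\sup_{\lambda\in B}\frac{|T_N(\lambda)-\bar T_N(\lambda)|}{1+\bar T_N(\lambda)+\sqrt N\,b_N(\lambda)}\to0 .
$$

Take $F(x)=\langle x\rangle^2$, which is Lipschitz and bounded. Then $T_N=S_N$ and the denominator is $O(N)$ uniformly in $\lambda$, so

$$
\epsilon_N=\frac1N\sup_{\lambda\in B}|S_N(\lambda)-\bar S_N(\lambda)|\to0\quad\text{almost surely.}
$$

Let $\widehat z$ be the polynomial with coefficients $\widehat\lambda_N$, and put $g(x)=\mathbb E\langle\Phi_1+x\rangle^2-\sigma^2$. Since $S_N(\widehat\lambda_N)\le S_N(0)$,

$$
\frac1N\sum_{n=1}^Ng\big(\widehat z(n)\big)=\frac{\bar S_N(\widehat\lambda_N)-\bar S_N(0)}N\le2\epsilon_N .
$$

The function $g$ is continuous and has period one. As the intrinsic mean is zero, $g$ is nonnegative and vanishes only at the integers. For $0<\delta<\frac12$ it therefore has a positive minimum $\gamma$ on $\{x:\|x\|\ge\delta\}$, and $\|x\|\le\delta+g(x)/\gamma$ for every $x$. The average of $\|\widehat z(n)\|$ is thus at most $\delta+2\epsilon_N/\gamma$. Since $\delta$ is arbitrary,

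$$
\frac1N\sum_{n=1}^N\|\widehat z(n)\|\to0\quad\text{almost surely.}
$$

Part 1 of Theorem 1 now follows from the next lemma, which is deterministic.

**Lemma 2.** *If $\lambda_N\in B$ and $\frac1N\sum_{n=1}^N\|z_{\lambda_N}(n)\|\to0$, then $N^k\lambda_{k,N}\to0$ for $k=0,\dots,m$.*

*Proof.* Write $z=z_{\lambda_N}$ and $H=\lfloor N/(m+2)\rfloor$, and take $N$ so large that $H>m+1$. For $1\le n,r\le H$, the identity $\Delta_r^{m+1}z(n)=0$ and (1) give

$$
\|z(n)\|\le\sum_{i=1}^{m+1}\binom{m+1}i\|z(n+ir)\| .
$$

For fixed $n$ and $i$, the integers $n+ir$ with $r=1,\dots,H$ are distinct and lie between $1$ and $N$. Averaging over $r$ yields

$$
\delta_N:=\max_{1\le n\le H}\|z(n)\|\le\frac{2^{m+1}}H\sum_{n=1}^N\|z(n)\|\to0 .
$$

Now put $q(n)=\lceil z(n)\rfloor$. For $1\le n\le H-m-1$, the integer

$$
\Delta^{m+1}q(n)=\Delta^{m+1}(q-z)(n)
$$

has magnitude at most $2^{m+1}\delta_N$. For large $N$ all these integers are therefore zero. By Newton's forward difference formula, $q$ then agrees on $\{1,\dots,H\}$ with

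$$
p(t)=\sum_{k=0}^m\Delta^kq(1)\binom{t-1}k\in\mathcal Z .
$$

Let $\kappa$ be the coefficient vector of $z-p$, and put $\psi_k=H^k\kappa_k$. By (3), with $H$ in place of $N$,

$$
\psi'C_H\psi=\frac1H\sum_{n=1}^H\big(z(n)-p(n)\big)^2\le\delta_N^2\to0 .
$$

As $C_H$ has a positive definite limit, $\psi\to0$. As $N/H$ is bounded, $N^k\kappa_k\to0$ for every $k$. In particular $\kappa\in B$ for large $N$, and then $\kappa=\lambda_N$ by the uniqueness in Proposition 1. ∎

## 5. Proof of asymptotic normality

Change variables from $\lambda$ to $u$, where $u_k=N^{k+1/2}\lambda_k$. Then $z_\lambda(n)=a_n'u$. The vector in part 2 of Theorem 1, which we call $\widehat u_N$, minimises

$$
L_N(u)=S_N(\lambda)-S_N(0)=\sum_{n=1}^N\big(\langle\Phi_n+a_n'u\rangle^2-\Phi_n^2\big)
$$

over $\mathbb R^{m+1}$. By part 1, $\widehat u_N/\sqrt N\to0$ almost surely. We compare $L_N$ with the quadratic

$$
Q_N(u)=2d_N'u+(1-h)\,u'Cu,\qquad\text{where } d_N=\sum_{n=1}^N\Phi_na_n .
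$$

The minimiser of $Q_N$ is $v_N=-(1-h)^{-1}C^{-1}d_N$.

The summands of $d_N$ are independent, have mean zero by (2), and are uniformly $O(N^{-1/2})$. Their covariances add up to $\sigma^2C_N$, which tends to $\sigma^2C$. By the Lindeberg–Feller theorem, $d_N$ converges in distribution to $\mathcal N(0,\sigma^2C)$. So $v_N$ has the limiting distribution stated in the theorem, and it suffices to show that $e_N=\widehat u_N-v_N$ tends to zero in probability.

Write $o_P(1)$ for any random quantity tending to zero in probability. Lemma 3 below shows that

$$
L_N(u_N)=Q_N(u_N)+o_P(1)\,(1+|u_N|^2) \tag{4}
$$

both for $u_N=\widehat u_N$ and for $u_N=v_N$. Let $c>0$ be the smallest eigenvalue of $(1-h)C$. Completing the square, and then using (4) and $L_N(\widehat u_N)\le L_N(v_N)$, we obtain

$$
c|e_N|^2\le(1-h)\,e_N'Ce_N=Q_N(\widehat u_N)-Q_N(v_N)\le o_P(1)\,\big(1+|e_N|^2+|v_N|^2\big).
$$

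Since $v_N$ is bounded in probability, this gives $(c-o_P(1))|e_N|^2\le o_P(1)$. Hence $e_N=o_P(1)$, and part 2 is proved once (4) is established.

**Lemma 3.** *The expansion (4) holds for any random vectors $u_N$, however they depend on the noise, provided that $|u_N|/\sqrt N=o_P(1)$.*

*Proof.* Write $u=u_N$, and let $\lambda$ be the corresponding coefficient vector. Then $|\lambda|\le|u|/\sqrt N=o_P(1)$ and

$$
M:=\max_{1\le n\le N}|a_n'u|\le\sqrt{\frac{m+1}N}\,|u|=o_P(1). \tag{5}
$$

We may therefore work on the event that $\lambda\in B$ and $M\le1$, whose probability tends to one.

Put $w(x)=\max(2|x|-1,0)$. For $|x|\le\frac32$,

$$
\langle x\rangle^2=\min\big(x^2,(|x|-1)^2\big)=x^2-w(x).
$$

Substituting $x=\Phi_n+a_n'u$ and summing gives

$$
L_N(u)=2d_N'u+u'C_Nu-W_N(\lambda),\qquad W_N(\lambda)=\sum_{n=1}^Nw\big(\Phi_n+z_\lambda(n)\big). \tag{6}
$$

For a fixed $x$ with $|x|\le1$, taking $\pm$ to be the sign of $x$,

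$$
\mathbb E\,w(\Phi_1+x)=2\int_0^{|x|}(|x|-t)\,f\big(\pm(\tfrac12-t)\big)\,dt .
$$

By the continuity hypothesis, $f(\pm(\frac12-t))\to h$ as $t\downarrow0$, for both signs. This expectation is therefore $(h+o(1))x^2$ as $x\to0$. In view of (5),

$$
\bar W_N(\lambda)=\big(h+o_P(1)\big)\sum_{n=1}^N(a_n'u)^2=\big(h+o_P(1)\big)\,u'C_Nu. \tag{7}
$$

Now apply Lemma 1 with $F=w$. If $|\phi|\le\frac12$ then $w(\phi+x)\le2|x|$, so by (5),

$$
\sqrt N\,b_N(\lambda)\le2\sqrt N M\le2\sqrt{m+1}\,|u| .
$$

Because Lemma 1 is uniform over $B$, it applies at the random point $\lambda$. Together with (7) it gives

$$
|W_N(\lambda)-\bar W_N(\lambda)|\le o_P(1)\big(1+\bar W_N(\lambda)+2\sqrt{m+1}\,|u|\big)=o_P(1)\,(1+|u|^2). \tag{8}
$$

Inserting (7) and (8) into (6), and using $C_N\to C$, proves (4). ∎

## 6. Conclusion

Both parts of the theorem of [1] have been obtained under the original hypotheses. One uniform law, applied first to $\langle x\rangle^2$ and then to $w(x)$, provides all the uniform control of the noise. An averaged difference identity provides the rates. The factor $1-h$ in the limit can be read from (6) and (7): wrapping removes a fraction $h$ of the curvature of the ordinary sum of squares.

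## Appendix. A uniform law with relative error

*Proof of Lemma 1.* Fix $0<\eta<1$. We first show that, for each fixed $\lambda\in\mathbb R^{m+1}$,

$$
\Pr\Big\{|T_N-\bar T_N|>\eta\big(\bar T_N+\sqrt N\,b_N\big)\Big\}\le2e^{-\eta^2\sqrt N}, \tag{9}
$$

where the argument $\lambda$ is omitted. This is the usual Chernoff calculation. If $b_N=0$ the event is empty. Otherwise the variables $Z_n=F(\Phi_n+z_\lambda(n))/b_N$ are independent and lie in $[0,1]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $Z_n^2\le Z_n$,

$$
\mathbb Ee^{\pm\eta Z_n}\le1+(\pm\eta+\eta^2)\mathbb EZ_n\le\exp\big((\pm\eta+\eta^2)\mathbb EZ_n\big).
$$

Multiplying over $n$ gives

$$
\mathbb E\exp\Big(\frac\eta{b_N}\big(\pm(T_N-\bar T_N)-\eta\bar T_N\big)\Big)\le1,
$$

and (9) follows from Markov's inequality, applied once for each sign.

Let $G_N$ be the set of points of $[-1,1]^{m+1}$ whose coordinates are multiples of $N^{-m-2}$. Its size is polynomial in $N$, so $\sum_N|G_N|e^{-\eta^2\sqrt N}<\infty$. By the Borel–Cantelli lemma, almost surely, for all large $N$ the event in (9) occurs at no point of $G_N$.

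Every $\lambda\in B$ is within $N^{-m-2}$ in each coordinate of some $\lambda^*\in G_N$. Then $|z_\lambda(n)-z_{\lambda^*}(n)|\le(m+1)N^{-2}$ for $1\le n\le N$. Replacing $\lambda^*$ by $\lambda$ thus changes each of $T_N$, $\bar T_N$ and $\sqrt N\,b_N$ by at most $K/N$, where $K$ is $m+1$ times the Lipschitz constant of $F$. So, almost surely, for all large $N$ and all $\lambda\in B$,

$$
|T_N(\lambda)-\bar T_N(\lambda)|\le\eta\big(\bar T_N(\lambda)+\sqrt N\,b_N(\lambda)\big)+\frac{4K}N .
$$

The supremum in the lemma therefore has upper limit at most $\eta$ almost surely. Letting $\eta$ tend to zero along a sequence completes the proof. ∎
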